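# The Optimal Trade-off Between Input and Weight Precisions of Independently Dithered Hyperplane Classifiers

Claude

*Autonomous unpublished manuscript*

Abstract—**We study a linear classifier in dimension $D$ whose input and weights are encoded separately, at $B_X$ and $B_F$ bits per dimension. The encoders and decision rule are arbitrary, the two dithers are independent, and accuracy must be guaranteed for every pair of unit vectors. Let $\sigma^2=(1-4^{-B_X})^{-1}(1-4^{-B_F})^{-1}-1$. We show that the mismatch probability at margin $z$ can be made at most $\exp(-(1-o(1))Dz^2/2\sigma^2)$. No scheme improves this exponent by a fixed factor throughout a range of margins of unbounded ratio. This holds for vanishing margins and mismatch probabilities, when one precision is bounded and both encodings are much longer than $\log D$ bits. For a single margin $\gamma$ between a large multiple of $D^{-1/2}$ and a small constant, and a target mismatch probability $p\in[e^{-\gamma^2D},1/3]$, the product $DB_XB_F$ must be $\Omega(\gamma^{-2}\log(1/p))$. This is tight for encodings of $C\log D$ to $D$ bits. In the same range, the private-coin simultaneous message complexity of the gap-Hamming problem is $\Theta(\sqrt{D\log(1/p)}/\gamma)$.**

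Index Terms—**Precision, dithering, hyperplane classifiers, mismatch probability, simultaneous messages.**

## I. Introduction

The two operands of an embedded classifier are usually quantized at different times and places. The weights are stored once, while the input is digitized at a sensor. A designer needs to know how many bits each requires, and how far bits spent on one can replace bits spent on the other.

Sakr, Kim, and Shanbhag [1] analyzed this question for uniform scalar quantizers. They bounded the probability of a mismatch with the floating-point decision by a sum of two noise terms, one per operand, neglecting the product of the noises. Their conditions are sufficient for one number format. Their conclusion suggests that dithering might lower the requirements, and so leaves open what the minimum precisions are.

Much is known when the encoders share fresh randomness. Then $O(\gamma^{-2}\log(1/p))$ bits per vector suffice for margin $\gamma$ and error $p$, in any dimension; see [2], [3]. Ordentlich and Polyanskiy [4] found the optimal mean squared error for products of independent Gaussian matrices at $B$ bits per entry. Above about $0.906$ bits its normalized value is $1-(1-4^{-B})^2$. Below that rate, the encoders gain by discarding the same coordinates.

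With independent dithers, discarding a fixed set of coordinates fails on some inputs, and much less is known. This is the private-coin simultaneous message model. Newman and Szegedy [5] and Babai and Kimmel [6] proved square-root lower bounds in this model. The general bound of [6] compares the product of the message lengths with the deterministic complexity, which is at most linear in $D$ for binary vectors. Separately, each message needs $\Omega(\gamma^{-2})$ bits when $\gamma\ge D^{-1/2}$ [7], [8]. We know of no earlier tight bound in $D$ and $\gamma$ jointly. No argument based on a fixed data distribution can give one, because under such a distribution shared randomness can be fixed at no cost.

### A. Contributions

We determine the trade-off for independent dithers. At small margins, and with one precision bounded, the optimal mismatch exponent is that of Gaussian noise with variance
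$$(\sigma_X^2+\sigma_F^2+\sigma_X^2\sigma_F^2)/D,\qquad \sigma_X^2=\frac1{4^{B_X}-1},\quad \sigma_F^2=\frac1{4^{B_F}-1}.$$
Stochastic rounding to a fixed spherical code attains it once the encodings are much longer than $\log D$ bits. The converse covers all encoders and decision rules. Its leading constant is exact for schemes that must serve a wide range of margins, even when the precisions tend to zero. For a single margin below one bit per dimension, we obtain a product law that is tight up to constants. For binary vectors and constant error, it raises the lower bound on the product of the message lengths from order $D$ to order $D/\gamma^2$.

Section II gives the model. Sections III and IV state the results, and Section V discusses their use and limits. Section VI concludes, and the proofs follow in the appendices.

## II. Background

### A. The Classification Problem

Let $\mathbf x,\mathbf w\in\mathbb R^D$ be unit vectors, with any bias absorbed into $\mathbf w$. The floating-point decision is $\operatorname{sign}(\mathbf w^T\mathbf x)$. A *scheme* has three parts:

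1. a randomized encoder mapping $\mathbf x$ to a word $U$ of $R_X=DB_X\ge1$ bits;
2. a randomized encoder mapping $\mathbf w$ to a word $V$ of $R_F=DB_F\ge1$ bits;
3. a possibly randomized decision rule $\hat y(U,V)\in\{\pm1\}$.

The three are measurable and use independent randomness. They may share any fixed tables, such as rotations or codebooks. Define
$$p_m(\mathbf x,\mathbf w)=\Pr\{\hat y\ne\operatorname{sign}(\mathbf w^T\mathbf x)\},\qquad \bar p(z)=\sup_{|\mathbf w^T\mathbf x|\ge z}p_m(\mathbf x,\mathbf w).$$

### B. Output Noise Parameter

Put
$$\varphi(B)=1-4^{-B},\qquad \psi=\varphi(B_X)\varphi(B_F),\qquad \sigma^2=\frac1\psi-1=\sigma_X^2+\sigma_F^2+\sigma_X^2\sigma_F^2. \tag{1}$$
The function $\varphi$ is concave and satisfies $\varphi(B)\le2B$. The parameter $\sigma$ stays away from zero exactly when the smaller precision stays bounded.

Information is measured in nats, and $\|\cdot\|$ on matrices is the operator norm. We write $\mathcal N_\Lambda$ for the law of two jointly Gaussian standard vectors in $\mathbb R^D$ with cross-covariance $\Lambda$.

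### C. Standard Facts

In F1 and F2, $(G,H)\sim\mathcal N_\Lambda$ with $\|\Lambda\|\le\varrho$.

- **F1** [9]. Let $f_k,g_k$ be the degree-$k$ Hermite components of square-integrable vector functions $f,g$. Then $\mathbb E[f_j(G)^Tg_k(H)]$ vanishes for $j\ne k$, and has magnitude at most $\varrho^k\|f_k\|_{L^2}\|g_k\|_{L^2}$ for $j=k$. In particular, $\|\mathbb E[f(G)|H]-\mathbb Ef\|_{L^2}\le\varrho\|f\|_{L^2}$.
- **F2** [10]. If $V$ is the output of a channel with input $H$, then $I(G;V)\le\varrho^2I(H;V)$.
- **F3** [10]. If $G\sim N(0,I_D)$ and $U$ takes at most $2^{BD}$ values, then $\mathbb E\|\mathbb E[G|U]\|^2\le\varphi(B)D$. This is the Gaussian rate-distortion bound.
- **F4** [10]. For any event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$.
- **F5** (from [11, Thm. 5.1]). Take a class of sets with shatter function $\mathcal S$ and draw $n$ independent points from a law $\mu$. With positive probability, the empirical law $\mu_n$ satisfies $\mu_n(A)\le2\mu(A)+\delta$ and $\mu(A)\le2\mu_n(A)+\delta$ for every $A$ in the class, where $\delta=4\ln(16\mathcal S(2n))/n$.

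## III. Classifier Precision

### A. Probabilistic Upper Bound

**Theorem 1** (Upper Bound on $p_m$)**.** *For every $\zeta\in(0,1)$ and $\sigma_0>0$ there is a constant $C$ with the following property. If $D\ge C$, $\sigma\ge\sigma_0$, and $R_X,R_F\ge C\ln D$, then some scheme satisfies*
$$\bar p(z)\le100\exp\left(-(1-\zeta)\frac{Dz^2}{2\sigma^2}\right)\qquad\text{for all }0<z\le1/C. \tag{2}$$

*Proof.* See Appendix A. □

Each encoder returns a uniformly chosen codeword from a spherical cap around its operand. The decision is the sign of the dot product of the two codewords. The construction combines classical random coding with cap sampling, which is also used in [12].

### B. Probabilistic Lower Bound

The converse rests on a pair of data distributions, tailored to the encoders, that have opposite typical decisions but produce similar words.

**Proposition 1** (Confusable Data Distributions)**.** *For every $\epsilon\in(0,0.01]$ there is a constant $C_\epsilon$ with the following property. Let $C_\epsilon/\sqrt D\le\rho\le1/C_\epsilon$, and take any two encoders on $\mathbb R^D$ with precisions $B_X,B_F$. There are a matrix $\Sigma\succ0$, with $\operatorname{tr}\Sigma=D$ and $\|\Sigma\|\le2/\epsilon$, and probability laws $P^-,P^+$ on pairs $(X,W)$ such that*
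$$P^-\le2\,\mathcal N_{-\epsilon\rho\Sigma},\qquad P^+\le4e^{3\epsilon^2\rho^2D}\,\mathcal N_{\rho\Sigma}, \tag{3}$$
*and the induced laws of the words satisfy*
$$\mathrm{KL}(P^-_{UV}\|P^+_{UV})\le(1+21\epsilon)\frac{\psi\rho^2D}{2}+1. \tag{4}$$
*One may take $\Sigma=I$ if $1+21\epsilon$ is replaced by $C_\epsilon$.*

*Proof.* See Appendix B. □

The product $\psi$ in (4) is the essential point. For the encoders and $\Sigma=I$ directly, F2 gives only a bound proportional to $\min(B_X,B_F)$.

**Theorem 2** (Lower Bound on $p_m$)**.** *For every $\zeta\in(0,1)$ and $\sigma_0>0$ there is a constant $C$ with the following property. For every scheme with $\sigma\ge\sigma_0$ and every $\gamma\in[C/\sqrt D,1/C]$, some $z\in[\gamma,C\gamma]$ satisfies*
$$\bar p(z)\ge\exp\left(-(1+\zeta)\frac{Dz^2}{2\sigma^2}-C\right). \tag{5}$$

*Proof.* See Appendix C. □

Applying both theorems with arbitrarily small $\zeta$ gives the optimal exponent.

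**Corollary 2.1** (Optimal Mismatch Exponent)**.** *Let $D\to\infty$ with $\min(B_X,B_F)$ bounded and $\min(R_X,R_F)/\ln D\to\infty$. Suppose $\gamma_2\to0$, $\gamma_2/\gamma_1\to\infty$, and $D\gamma_1^2/\sigma^2\to\infty$. Then*
$$\sup_{\text{schemes}}\ \inf_{\gamma_1\le z\le\gamma_2}\frac{\ln(1/\bar p(z))}{z^2}=(1+o(1))\frac{D}{2(\sigma_X^2+\sigma_F^2+\sigma_X^2\sigma_F^2)}. \tag{6}$$

Within this regime, (6) shows that: 1) the two precisions matter only through $\sigma^2$, 2) no decision rule improves on the dot product of suitably quantized operands, and 3) the product of the two noises cannot be avoided.

## IV. Precision Below One Bit per Dimension

When both precisions are at most one, $1/\sigma^2$ has order $B_XB_F$. The next result covers a single known margin and constant mismatch probabilities.

**Theorem 3** (Product Law)**.** *There are absolute constants $c,C>0$ such that the following hold for $C/\sqrt D\le\gamma\le1/C$ and $e^{-\gamma^2D}\le p\le1/3$.*

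*(a) Suppose a scheme has $p_m\le p$ for all $\mathbf x,\mathbf w\in\{\pm D^{-1/2}\}^D$ with $|\mathbf w^T\mathbf x|\ge\gamma$. Then*
$$DB_XB_F\ge c\,\gamma^{-2}\ln(1/p). \tag{7}$$

*(b) If $C\ln D\le R_X,R_F\le D$ and $DB_XB_F\ge C\gamma^{-2}\ln(1/p)$, then some scheme has $\bar p(\gamma)\le p$.*

*Proof.* See Appendix C. □

The task in (a) is the gap-Hamming problem.

**Corollary 3.1** (Representational Cost of Gap-Hamming)**.** *In the range of Theorem 3, the least total length $R_X+R_F$ for the task in (a) is $\Theta(\sqrt{D\ln(1/p)}/\gamma)$.*

*Proof.* The lower bound follows from (7) and $R_X+R_F\ge2\sqrt{R_XR_F}$. For the upper bound, use (b) with equal lengths. If these would exceed $D$, send the vectors themselves. □

## V. Precision vs. Accuracy Trade-offs

### A. Precision Assignment

Table I evaluates (1). The cross term omitted in [1] is negligible at four bits, but dominates at small fractions of a bit.

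| $B_X=B_F$ | 4 | 2 | 1 | 1/2 | 1/8 | 1/64 |
|---|---|---|---|---|---|---|
| $\sigma^2$ | 0.0079 | 0.138 | 0.778 | 3 | 38.5 | 2177 |
| Share of $\sigma_X^2\sigma_F^2$ | 0.2% | 3% | 14% | 33% | 73% | 96% |

TABLE I: The output noise parameter at equal precisions.

Suppose input and weight bits cost $c_X$ and $c_F$. Since $\ln\varphi$ is concave with derivative $\ln4/(4^B-1)$, the real-valued assignment that minimizes $\sigma^2$ at a fixed cost satisfies
$$\sigma_X^2/c_X=\sigma_F^2/c_F.$$
This is the counterpart, for optimal encoders, of the noise-balancing rule in [1]. Note also that the left side of (7) is formally the multiplier term in that paper's full-adder count.

### B. Discussion on Accuracy of Analysis

A short shared seed does not change (6). Fixing a uniform $k$-bit seed multiplies $\bar p$ by at most $2^k$, so (5) survives with $k\ln2$ added to its additive constant.

The results have three limits. First, the exact constant is proved only over a range of margins. For a scheme tuned to one margin, Theorem 2 and the monotonicity of $\bar p$ give the exponent up to a constant factor. Second, the converse is a worst-case statement and need not apply to a restricted dataset or feature map. Third, the codebooks of Theorem 1 have $2^{R_X}$ and $2^{R_F}$ entries, and we claim no efficient implementation.

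## VI. Conclusion

Under independent dithering and at small margins, the single parameter (1) governs the trade-off between input and weight precisions. Below one bit per dimension, the trade-off becomes a product law. The exact constant for a single known margin remains open, as do efficient codes and the corresponding limits for quadratic form and kernel classifiers.

## Appendix A: Proof of the Probabilistic Upper Bound

Fix a small $\epsilon$ depending on $\zeta$ and $\sigma_0$. Let $\mu$ be the uniform law on the sphere.

**Step 1: Codebooks.** For an encoder with $R=DB$ bits, put $\theta=\sqrt{\varphi((1-\epsilon)B)}$ and $\mathrm{Cap}(\mathbf x)=\{\mathbf c:\mathbf c^T\mathbf x\ge\theta\}$. Comparing a cap with its flat base gives
$$\mu_0:=\mu(\mathrm{Cap}(\mathbf x))\ge\frac{(1-\theta^2)^{(D-1)/2}}{\sqrt{2\pi D}}\ge\frac{2^{-(1-\epsilon)R}}{\sqrt{2\pi D}}.$$
Apply F5 with $n=2^R$ to intersections of two closed halfspaces. Here $\mathcal S(2n)\le(2n+1)^{2D+2}$, so $\delta=O(DR2^{-R})$. For large $C$, we get $\delta/\mu_0\le2^{-\epsilon R/2}\le1/2$.

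Fix a codebook given by F5. Every cap then has empirical mass at least $\mu_0/4$, and every closed halfspace $H$ satisfies
$$\mu_n(H\mid\mathrm{Cap}(\mathbf x))\le8\mu(H\mid\mathrm{Cap}(\mathbf x))+4\cdot2^{-\epsilon R/2}. \tag{8}$$

**Step 2: Passing to continuous caps.** The encoders choose uniform codewords $\mathbf c\in\mathrm{Cap}(\mathbf x)$ and $\mathbf d\in\mathrm{Cap}(\mathbf w)$. Let $t=\mathbf w^T\mathbf x\neq0$. A mismatch implies $t\,\mathbf c^T\mathbf d\le0$, which is a halfspace condition on either codeword. Using (8) twice gives
$$p_m\le64q+36\cdot2^{-\epsilon\min(R_X,R_F)/2}, \tag{9}$$
where $q$ is the probability of that event when $\mathbf c,\mathbf d$ are uniform on the continuous caps.

**Step 3: Output noise.** Up to positive scalars, $\mathbf c=\mathbf x+a\mathbf u$ and $\mathbf d=\mathbf w+b\mathbf v$. Given $a,b$, the vectors $\mathbf u,\mathbf v$ are independent and uniform on the unit spheres of $\mathbf x^\perp$ and $\mathbf w^\perp$. The dot product is
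$$t+a\,\mathbf u^T\mathbf w+b\,\mathbf v^T(\mathbf x+a\mathbf u).$$
A uniform unit vector in dimension $D-1$ satisfies $\mathbb Ee^{\mathbf h^T\mathbf u}\le e^{\|\mathbf h\|^2/(2(D-1))}$. Average over $\mathbf v$ using $\|\mathbf x+a\mathbf u\|^2=1+a^2$, and then over $\mathbf u$. The noise is sub-Gaussian with variance parameter
$$\frac{(1+a^2)(1+b^2)-1}{D-1}\le\frac{(1-\epsilon)^{-2}(1+\sigma^2)-1}{D-1}\le\frac{\sigma^2}{(1-\zeta)D}.$$
The first inequality uses concavity of $\varphi$. The second holds for small $\epsilon$ and large $D$, since $\sigma\ge\sigma_0$. Thus $q\le\exp(-(1-\zeta)Dt^2/2\sigma^2)$.

Finally, $D/\sigma^2\le2(1+\sigma_0^{-2})\min(R_X,R_F)$. For $z\le1/C$, the last term of (9) is therefore at most $36e^{-Dz^2/2\sigma^2}$. This proves (2). □

## Appendix B: Proof of Proposition 1

We borrow three devices. Revealing a Gaussian vector gradually is familiar from [13], [14]. Sampling many words from one encoder appears in [6]. Conditioning on some samples to decouple the rest, through the chain rule, appears in [15], [16].

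Given $\Sigma$, let $M=(1+\epsilon)\rho\Sigma$. Take independent centered Gaussians $S,S',N_1,N_2$ with covariances $\rho\Sigma$, $M$, and $I-\rho\Sigma-M$ for the last two. Set
$$X=S+S'+N_1,\qquad W=S-S'+N_2. \tag{10}$$
Call this law $P$. The pair $(X,W)$ has law $\mathcal N_{-\epsilon\rho\Sigma}$. If $X$ and $W$ are instead drawn independently given $S$, their law is $\mathcal N_{\rho\Sigma}$.

**Lemma 1.** *Take two channels on $\mathbb R^D$ with at most $2^{BD}$ and $2^{B'D}$ outputs, where $B,B'>0$. Put $\varphi_U=\varphi(B)$ and $\varphi_V=\varphi(B')$. There is $\Sigma\succ0$, with $\operatorname{tr}\Sigma=D$ and $\|\Sigma\|\le2/\epsilon$, such that for $0<\rho\le\epsilon^2/6$ their outputs in (10) satisfy*
$$I(U;V|S)\le\frac{\rho^2D}{2}\left[(1+9\epsilon)\varphi_U\varphi_V+\frac{648\rho}{\epsilon^4}\right].$$

*Proof.* Regard $V$ as the output of a channel with input $-W$. When the first channel has input $N(s,\Gamma)$, the score of $U$ with respect to $s$ is $\Gamma^{-1}(\mathbb E[X|U]-s)$. Its second moment is the Fisher matrix $J_U(s;\Gamma)\preceq\Gamma^{-1}$. Define $J_V$ likewise.

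**Step 1: Choice of $\Sigma$.** Let $Z\sim N(0,\epsilon I)$, and put
$$A_U=\mathbb EJ_U(Z;(1-\epsilon)I),\qquad \tilde A_U=A_U+\epsilon\varphi_UI.$$
By F3, $\operatorname{tr}A_U\le\varphi_UD/(1-\epsilon)$. Hence $(\det\tilde A_U)^{1/D}\le(1+3\epsilon)\varphi_U$. The same holds for $V$.

Let $\Sigma_*$ be the positive definite solution of $\Sigma_*\tilde A_U\Sigma_*=\tilde A_V^{-1}$, which is the matrix geometric mean of $\tilde A_U^{-1}$ and $\tilde A_V^{-1}$. Then
$$\|\Sigma_*\|\le\frac1{\epsilon\sqrt{\varphi_U\varphi_V}},\qquad \frac{\operatorname{tr}\Sigma_*}{D}\ge(\det\Sigma_*)^{1/D}\ge\frac1{(1+3\epsilon)\sqrt{\varphi_U\varphi_V}}.$$
Thus $\Sigma=D\Sigma_*/\operatorname{tr}\Sigma_*$ has norm at most $2/\epsilon$, and
$$\operatorname{tr}(A_U\Sigma A_V\Sigma)\le\operatorname{tr}(\tilde A_U\Sigma\tilde A_V\Sigma)\le(1+3\epsilon)^2\varphi_U\varphi_VD. \tag{11}$$
Put $r=3\rho/\epsilon$. Then $\|\rho\Sigma\|\le\|M\|\le r\le\epsilon/2$.

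**Step 2: Gradual revelation.** Realize $S'$ as the endpoint of a Brownian motion $(S'_\tau)_{0\le\tau\le1}$ with covariance $\tau M$. Let $\mathcal F_\tau$ be generated by $S$ and this motion up to time $\tau$.

The conditional probabilities of the values of $U$, $V$, and $(U,V)$ are bounded martingales. They are smooth in $S'_\tau$, and positive unless identically zero. Let $\alpha,\beta,\omega$ be their respective logarithmic gradients in $S'_\tau$, evaluated at the realized words. Summing the joint probabilities over either word gives
$$\mathbb E[\omega|U,\mathcal F_\tau]=\alpha,\qquad \mathbb E[\omega|V,\mathcal F_\tau]=\beta.$$

Write $|a|_M^2=a^TMa$. Itô's formula for $-p\ln p$ gives
$$H(U|\mathcal F_0)-H(U|\mathcal F_1)=\frac12\int_0^1\mathbb E|\alpha|_M^2\,d\tau,$$
and similarly for $V$ and $(U,V)$. The words are independent given $\mathcal F_1$. Therefore
$$
\begin{aligned}
I(U;V|S)&=\frac12\int_0^1\mathbb E\left[|\alpha|_M^2+|\beta|_M^2-|\omega|_M^2\right]d\tau\\
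&=\int_0^1\mathbb E\left[\alpha^TM\beta-\tfrac12|\omega-\alpha-\beta|_M^2\right]d\tau\le\int_0^1\mathbb E[\alpha^TM\beta]\,d\tau.
\end{aligned}\tag{12}
$$

**Step 3: Hermite expansion.** Condition on $\mathcal F_\tau$. The vectors $X$ and $-W$ have means $s_U=S+S'_\tau$ and $s_V=-S+S'_\tau$. Both have covariance $\Gamma=I-\rho\Sigma-\tau M\succeq I/2$, and their cross-covariance is $(1-\tau)M$.

Let $G=\Gamma^{-1/2}(X-s_U)$ and $H=\Gamma^{-1/2}(-W-s_V)$. Their cross-covariance has norm at most $2r$. Put $f(G)=\mathbb E[\alpha|G]$ and $g(H)=\mathbb E[\beta|H]$. Independence of the dithers gives $\mathbb E[\alpha^TM\beta]=\mathbb E[f^TMg]$.

Both functions are centered, with squared $L^2$ norm at most $2D$. Write $J_U=J_U(s_U;\Gamma)$ and $J_V=J_V(s_V;\Gamma)$. The score formula shows that the linear parts of $f,g$ are $J_U\Gamma^{1/2}G$ and $J_V\Gamma^{1/2}H$. By F1,
$$\mathbb E[\alpha^TM\beta|\mathcal F_\tau]\le(1-\tau)\operatorname{tr}(J_UMJ_VM)+8r^3D. \tag{13}$$

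**Step 4: Decoupling the Fisher matrices.** The covariance of $s_U$ is at most $2rI\preceq\epsilon I$. We can therefore write $Z$ as $s_U$ plus independent Gaussian noise, and $X$ as $Z$ plus independent $N(0,(1-\epsilon)I)$ noise. The score at $s_U$ is the conditional mean of the score at $Z$ given $(U,s_U)$. Jensen's inequality gives
$$J_U\preceq\hat A_U:=\mathbb E[J_U(Z;(1-\epsilon)I)\mid s_U].$$
Here $\mathbb E\hat A_U=A_U$. The squared canonical correlations of $Z$ and $s_U$ are at most $2r/\epsilon$, so F1 yields $\mathbb E\|\hat A_U-A_U\|_F^2\le8rD/\epsilon$. The same holds for $V$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}(J_UMJ_VM)\le\mathbb E\operatorname{tr}(\hat A_UM\hat A_VM)\le\operatorname{tr}(A_UMA_VM)+8r^3D/\epsilon.$$
Together with (12) and (13), this gives
$$I(U;V|S)\le\tfrac12\operatorname{tr}(A_UMA_VM)+12r^3D/\epsilon.$$
Now use (11) and $(1+\epsilon)^2(1+3\epsilon)^2\le1+9\epsilon$. □

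At very low precision, the error term in Lemma 1 exceeds the main term. The remaining steps remove this obstacle.

**Step 5: Repeated encoding.** Put $\eta=\epsilon^5/72$, $k=\lceil\eta/B_X\rceil$, and $l=\lceil\eta/B_F\rceil$. Encode $X$ independently $k$ times and $W$ independently $l$ times. By concavity,
$$\varphi(\eta)^2\le\varphi(kB_X)\varphi(lB_F)\le kl\psi.$$
Let $K=\psi\rho^2D/2$, and apply Lemma 1 to the two tuples of words. For large $C_\epsilon$, the chain rule gives
$$\sum_{i\le k,\,j\le l}I(U_i;V_j\mid S,U_{<i},V_{<j})=I(U_{\le k};V_{\le l}|S)\le(1+10\epsilon)klK. \tag{14}$$
Choose a smallest summand. Write $U=U_i$, $V=V_j$, $U'=U_{<i}$, $V'=V_{<j}$, and $\Pi=(S,U',V')$. Then
$$I(U;V|\Pi)\le(1+10\epsilon)K,\qquad H(U'),H(V')\le\eta D. \tag{15}$$

For the variant with $\Sigma=I$, replace the bound in (14) by $I(X;W|S)\le\rho^2D\le2klK/\varphi(\eta)^2$. Nothing else changes.

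**Step 6: Truncation.** Let $\imath(X;V')$, $\imath(W;U')$, and $\imath(U';V')$ be information densities conditional on $S$. For example, $\imath(X;V')=\ln[P(V'|X,S)/P(V'|S)]$. Put $\Delta=\epsilon^2\rho^2D$ and
$$\mathcal G_0=\{\imath(X;V')\le\Delta,\ \ \imath(W;U')\le\Delta,\ \ \imath(U';V')\ge-\Delta\}.$$
By F2, the first two densities have mean at most $4r^2\eta D=\epsilon\Delta/2$. Every information density satisfies $P(\imath<-t)\le e^{-t}$, so its negative part has mean at most one. Each of the first two conditions thus fails with probability at most $\epsilon/2+1/\Delta$. The third fails with probability at most $e^{-\Delta}$.

For large $C_\epsilon$ we obtain $P(\mathcal G_0)\ge1-3\epsilon$. Let $\mathcal G=\mathcal G_0\cap\{P(\mathcal G_0|\Pi)\ge1/2\}$. Markov's inequality gives $P(\mathcal G)\ge1-9\epsilon$.

**Step 7: The two laws.** Let $P^-=P(\cdot|\mathcal G)$. Under $P^+$, draw $\Pi$ from $P^-$, and then draw $X$ and $W$ independently from their $P^-$-conditional laws given $\Pi$.

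The event $\mathcal G$ does not involve the dithers of $U,V$. So under both laws these words are fresh encodings of $X,W$. By data processing,
$$\mathrm{KL}(P^-_{UV}\|P^+_{UV})\le I_{P^-}(U;V|\Pi)\le\frac{I(U;V|\Pi,1_{\mathcal G})}{P(\mathcal G)}\le\frac{I(U;V|\Pi)+\ln2}{1-9\epsilon}.$$
With (15), this proves (4).

The first bound in (3) is immediate. For the second, condition on $S$. The Markov chain $U'-X-W-V'$ gives
$$P(u',v')P(dx|u',v')P(dw|u',v')=e^{\imath(x;v')+\imath(w;u')-\imath(u';v')}P(dx,u')P(dw,v').$$
Given $\Pi$, the event $\mathcal G$ constrains $X$ and $W$ separately, so $P^+$ is supported on $\mathcal G$. There the exponential is at most $e^{3\Delta}$. Conditioning on $\mathcal G$ contributes a further factor of at most $1/(P(\mathcal G)P(\mathcal G|\Pi))\le4$. Summing over $u',v'$ and integrating over $S$ proves (3). □

## Appendix C: Proofs of the Lower Bound and the Product Law

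### A. Proof of Theorem 2

Let $\zeta_1=\zeta\sigma_0^2/(1+\zeta+\sigma_0^2)$. Choose $\epsilon\le0.01$ so that $m=2/\epsilon$ is an integer and
$$(1-2\epsilon)(1-6\epsilon)^2(1+\zeta_1)\ge1+21\epsilon. \tag{16}$$
Set $\rho=m\gamma$. Taking $C\ge m$ large makes $\rho$ as small, and $\rho^2D$ as large, as required below. Put $\lambda=(1+\zeta)D/(2\sigma^2)$, and suppose for a contradiction that
$$\bar p(z)<e^{-\lambda z^2-C}\qquad\text{for all }z\in[\gamma,\rho]. \tag{17}$$
Apply Proposition 1 to the encoders composed with normalization to the sphere. Let $T=X^TW/(\|X\|\|W\|)$.

**Step 1: The decision under $P^-$.** Under either Gaussian law in (3), $\|X\|\|W\|\le(1+\epsilon)D$ except with probability $2e^{-\epsilon^2D/8}$. Under the first, $X^TW$ has mean $-2\gamma D$ and variance at most $2D$. Chebyshev's inequality and (3) give $P^-(T>-\gamma)\le\epsilon$. By (17),
$$P^-(\hat y=-1)\ge1-2\epsilon. \tag{18}$$

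**Step 2: The margin under $P^+$.** Diagonalize $\Sigma$. Under $\mathcal N_{\rho\Sigma}$, the coordinate pairs are independent. Their correlations $\rho_i\le2\rho/\epsilon$ sum to $\rho D$. For $0\le h\le\rho$,
$$\ln\mathbb Ee^{-hX_iW_i}=-\tfrac12\ln\big((1+h\rho_i)^2-h^2\big)\le-h\rho_i+(1+\epsilon)h^2/2.$$
Chernoff's bound and the norm estimate give, for $0\le t\le\rho$,
$$\mathcal N_{\rho\Sigma}(T\le t)\le3\exp\left(-\tfrac D2\big((1-2\epsilon)\rho-t\big)_+^2\right).$$
Since $(a+3\epsilon\rho)^2\ge a^2+6\epsilon^2\rho^2$ for $a\ge0$, (3) implies
$$P^+(T\le t)\le12\exp\left(-\tfrac D2\big((1-5\epsilon)\rho-t\big)_+^2\right). \tag{19}$$

**Step 3: The decision under $P^+$.** Put $\nu=(1-6\epsilon)\rho$ and $K=\psi\rho^2D/2$. Then
$$K_1:=\min_{t\ge0}\left[\lambda t^2+\tfrac D2(\nu-t)_+^2\right]=\frac{D\nu^2}{2(1+\sigma^2/(1+\zeta))}\ge(1-6\epsilon)^2(1+\zeta_1)K.$$
Split the range of $T$ at $\gamma,2\gamma,\dots,m\gamma$. By (17) and (19), each piece with $T\ge\gamma$ contributes at most $12e^{-K_1-C}$ to $P^+(\hat y=-1)$.

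The piece $T<\gamma$ has probability at most $12e^{-D\nu^2/2}$. This obeys the same bound for large $C$, because $D\nu^2\ge C^2$ and $\sigma\ge\sigma_0$. Hence
$$P^+(\hat y=-1)\le12(m+1)e^{-K_1-C}.$$

**Step 4: Contradiction.** By F4, data processing, and (18),
$$\mathrm{KL}(P^-_{UV}\|P^+_{UV})\ge(1-2\epsilon)\big[K_1+C-\ln(12(m+1))\big]-\ln2.$$
By (16), this exceeds $(1+21\epsilon)K+1$ for large $C$, contradicting (4). □

### B. Proof of Theorem 3

**Part (a).** Compose the encoders with $X\mapsto\operatorname{sign}(X)/\sqrt D$. Apply Proposition 1 with $\Sigma=I$, $\epsilon=0.01$, and $\rho=200\gamma$.

Under $\mathcal N_{tI}$, the dot product $T$ of the two sign vectors is an average of $D$ independent signs of mean $\frac2\pi\arcsin t$. For large $C$, Hoeffding's inequality and (3) give
$$P^-(T\le-\gamma)\ge0.9,\qquad P^+(T<\gamma)\le4e^{-0.17\rho^2D}\le e^{-\gamma^2D}\le p.$$
Thus $P^-(\hat y=-1)\ge1/2$ and $P^+(\hat y=-1)\le2p$. By F4, Proposition 1, and $\psi\le4B_XB_F$,
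$$\tfrac12\ln\frac1{2p}\le C'\gamma^2DB_XB_F+2$$
for an absolute constant $C'$. This proves (7) when $p\le e^{-20}$.

For larger $p$, the majority of a constant number of independent runs has error at most $e^{-20}$. This multiplies $B_XB_F$ by a constant. The previous case then applies, since $\gamma^2D\ge20$.

**Part (b).** For $B_X,B_F\le1$, we have $\sigma^2\ge7/9$ and $1/\sigma^2\ge\psi\ge\frac9{16}B_XB_F$. Apply Theorem 1 with $\zeta=1/2$ and $z=\gamma$, and take $C$ large. □
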